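# The Second Truncation in Non-Parametric Manifold Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asta's estimator for manifold distances maximizes over combinations of $q$ Laplacian eigenvectors, subject to a bound on their squared gradient after it has been projected onto $r$ eigenvectors. We determine the bias caused by this projection on every closed manifold of dimension $d\ge2$. To leading order it adds one constant, $2\big(2^d r^{-1}\sum_{r<i\le q}\lambda_i^{-1}\big)^{1/2}$, to all distances. As $q,r\to\infty$, the bias therefore vanishes exactly when $r\gg q^{1-2/d}$, or $r\gg\log q$ on surfaces. A second threshold lies at $\lambda_r=4\lambda_q$. Above it the projection is negligible to all orders, and below it distances off the cut locus are overestimated. The same results hold for a semidefinite relaxation.

## 1. Introduction

Samples from an unknown manifold $M$ are often summarized by the leading eigenvectors of a graph Laplacian. Linear operations such as smoothing preserve the span of those eigenvectors. Geometry, however, is quadratic: lengths come from squared gradients, and squaring leaves the span. A spectral method for learning geometry thus truncates twice, once in choosing its functions and once after multiplying them.

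Intrinsic distances are usually estimated by shortest paths in a graph or a reconstructed space (Bernstein et al., 2000; Aamari et al., 2023). Asta (2021) proposed a spectral alternative based on Connes' Distance Formula. With exact spectral data, that estimator computes
$$D_{q,r}(x,y)=\sup\big\{|f(x)-f(y)|\;:\;f\in V_q,\ \ \|P_r|\nabla f|^2\|_\infty\le1\big\},$$
where $V_k$ is spanned by the eigenfunctions up to index $k$ and $P_k$ projects onto $V_k$. The analysis there takes $q<r$, with $2\lambda_q<\lambda_r$, so as to treat $P_r$ as a negligible error.

This paper asks what the second truncation $P_r$ does to the geometry, and how small $r$ can be. Firstly, its leading effect is additive. Every distance grows by the same explicit amount, which depends only on $d$ and the eigenvalues [Theorem 3]. Secondly, this gives a necessary and sufficient condition for convergence, for exact data and for samples [Corollaries 4, 6]. The condition allows $r$ to be far smaller than $q$. Thirdly, the eigenvalue ratio above which $P_r$ is negligible is $4$, on every manifold of dimension at least two [Theorem 5]. The ratio $2$ still gives convergence, but leaves a positive bias of exact order $r^{-1/d}$. Lastly, the non-convex problem defining $D_{q,r}$ has a convex relaxation obeying the same estimates. The study of such relaxations was suggested by Asta (2021).

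The mechanism is that a bound on $P_r|\nabla f|^2$ controls only the energy of $f$ in balls of radius $\lambda_r^{-1/2}$. An optimizer can spend the entire energy allowance of such a ball on a narrow spike. The exact allowance is the solution of an extremal problem of Siegel (1935), which accounts for the factor $2^d$. For a fixed ratio $\lambda_r/\lambda_q<4$, an optimizer can also use ripples whose highest harmonic is discarded by $P_r$.

Our results concern bias, and we make no minimax claim. The statement for samples allows every $q$ but requires $r$ to grow slowly. Removing that restriction is one natural continuation. Another is the borderline case $\lambda_r/\lambda_q\to4$.

## 2. Conventions

Throughout, $M$ is a closed, connected, smooth Riemannian manifold of dimension $d\ge2$. The eigenvalues of $-\Delta_M$ are $0=\lambda_0<\lambda_1\le\cdots$, with real orthonormal eigenfunctions $e_0,e_1,\dots$. No constant depends on the choice of this basis. Let $V_k=\operatorname{span}(e_0,\dots,e_k)$, with orthogonal projection $P_k$. For $q,r\geq 1$ write
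$$Q=\sqrt{\lambda_q},\qquad R=\sqrt{\lambda_r},\qquad \kappa=Q/R.$$

For Lipschitz $u$, $|\nabla u|$ is the pointwise Lipschitz constant. We write $\langle v\rangle=1+|v|$ and $\hat\phi(\xi)=\int e^{-\mathrm i v\cdot\xi}\phi(v)\,dv$. The *spectrum* of $\phi$ is the support of $\hat\phi$. A family of functions is $O(T^{-\infty})$ if each of its $C^l$ norms is $O(T^{-N})$ for every $N$. With $\omega_d$ the volume of the Euclidean unit ball, put
$$m_d=\frac{(4\pi)^d}{\omega_d},\qquad J(v)=(2\pi)^{-d}\int_{|\xi|\le1}e^{\mathrm i v\cdot\xi}\,d\xi .$$
Radial functions such as $J$ are also regarded as functions of $|v|$.

## 3. Background

Spectral cutoffs of Connes' formula have been studied in non-commutative geometry (D'Andrea et al., 2014; Connes and van Suijlekom, 2021). There the Dirac operator or the algebra is compressed, rather than the squared gradient. The closest observation to ours is that a finite rank cutoff of the Dirac operator alone puts distinct points at infinite distance (D'Andrea et al., 2014, Proposition 5.4).

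In statistics, spikes are known to spoil Laplacian regularization (Nadler et al., 2009) and resistance distances (von Luxburg et al., 2014). Setting $r=0$ in $D_{q,r}$ gives, up to scale, the square root of a truncated resistance distance. Thus $r$ interpolates between that degenerate case and Connes' formula. We know of no earlier work locating the transition.

### 3.1 Geometry

**Connes' Distance Formula** (Connes, 1989). For $x,y\in M$, the distance $\operatorname{dist}_M(x,y)$ is the supremum of $|f(x)-f(y)|$ over smooth $f$ with $|\nabla f|\le1$.

Restricting to $f\in V_q$ defines the truncated distance $\operatorname{dist}_{M;q}\le\operatorname{dist}_M$ of Asta (2021). Projecting the constraint as well defines $D_{q,r}$.

**Definition 1.** Let $D^+_{q,r}(x,y)$ be the supremum of the Euclidean norm $|f(x)-f(y)|$ over all $f=(f_1,\dots,f_q)$ with $f_j\in V_q$ and $P_r\sum_j|\nabla f_j|^2\le1$.

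Clearly $D_{q,r}\le D^+_{q,r}$. The squared objective and the constraints are linear in the Gram matrix of the Fourier coefficients of $f$. Hence $(D^+_{q,r})^2$ is the value of a semidefinite program with one constraint for each point of $M$.

### 3.2 Geometric Estimation

Consider points $x_1,\dots,x_n\in M$ and a symmetric negative semidefinite $n\times n$ matrix $L$ annihilating constants. Let $0=\hat\lambda_0\le\hat\lambda_1\le\cdots$ be the eigenvalues of $-L$. Take eigenvectors $\hat e_i$ orthonormal for the inner product $\frac{\mathrm{vol}_M}{n}\sum_av_aw_a$, with $\hat e_0$ constant. Let $\hat P_r$ project onto $\operatorname{span}(\hat e_0,\dots,\hat e_r)$. The estimator of Asta (2021) is
$$\hat d_{L;q;r}(x_a,x_b)=\sup\Big\{|v_a-v_b| : v=\hat P_qv,\ \ \big\|\hat P_r\big(\tfrac12L(v\odot v)-v\odot Lv\big)\big\|_\infty\le1\Big\},$$
where $\odot$ is the coordinatewise product. We include the constant eigenvector in the projection, since otherwise projected squared gradients could not converge to squared gradients.

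**Definition 2.** Let $\varepsilon_{L;k}$ be the largest of the following: the covering radius of the points; the $1$-Wasserstein distance from their empirical measure to normalized volume; and the errors $|\hat\lambda_i-\lambda_i|$ and $|\hat e_i(x_a)-e_i(x_a)|$ for $i\le k$ and $a\le n$. Here the basis $e_i$ is chosen to minimize the result.

For uniform samples and standard graph Laplacians, spectral convergence of this kind is studied by Calder et al. (2022) and Dunson et al. (2021). We use it only as a hypothesis.

## 4. Distance Bias

Define the *offset*
$$B_{q,r}=2\Big(\frac{2^d}{r}\sum_{r<i\le q}\frac1{\lambda_i}\Big)^{1/2},$$
which is zero for $q\le r$. Our main result identifies it with the bias.

**Theorem 3.** For each $\eta\in(0,1)$ there is $C=C(M,\eta)$ such that, for all $q\ge1$, $r\ge C$ and $x,y\in M$,
$$D^+_{q,r}(x,y)\le\operatorname{dist}_M(x,y)+(1+\eta)B_{q,r}+Cr^{-1/d}.$$
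If $\operatorname{dist}_M(x,y)\ge Cr^{-1/d}$, then also
$$D_{q,r}(x,y)\ge\operatorname{dist}_M(x,y)+(1-\eta)B_{q,r}-C\min(q,r)^{-1/d}.$$

**Corollary 4.** Along any sequence with $q,r\to\infty$, the following are equivalent.

1. $D_{q,r}\to\operatorname{dist}_M$ uniformly.
2. $D_{q,r}(x,y)\to\operatorname{dist}_M(x,y)$ for some $x\ne y$.
3. $B_{q,r}\to0$.
4. $q^{1-2/d}=o(r)$ if $d\ge3$, and $\log q=o(r)$ if $d=2$.

If $B_{q,r}\to b\in[0,\infty]$, then $D_{q,r}(x,y)\to\operatorname{dist}_M(x,y)+b$ for all $x\neq y$. The same statements hold for $D^+_{q,r}$.

**Example 1.** On the unit sphere $\mathbb S^3$, let $V_r$ consist of the harmonics of degree at most $k$, and $V_q$ of those of degree at most $tk^3$. Then $r\sim k^3/3$ and $\sum_{r<i\le q}\lambda_i^{-1}\sim tk^3$. For distinct points, $D_{q,r}$ converges to the great circle distance plus $\sqrt{96t}$.

When $q$ and $r$ are comparable, the offset is absorbed by the error term. The next theorem describes that regime.

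**Theorem 5.** Fix $0<\epsilon<1$.

1. If $\lambda_r\ge(4+\epsilon)\lambda_q$, then $D_{q,r}$ and $D^+_{q,r}$ differ from $\operatorname{dist}_{M;q}$ by $O(r^{-N})$ for every $N$, uniformly in $q,x,y$.
2. Suppose $y\neq x$ is not in the cut locus of $x$. There are $c,C>0$ such that, whenever $r\ge C$ and $\lambda_r\le(4-\epsilon)\lambda_q$,
$$c\,(r^{-1/d}+B_{q,r})\le D_{q,r}(x,y)-\operatorname{dist}_M(x,y)\le C\,(r^{-1/d}+B_{q,r}).$$
The same bounds hold for $D^+_{q,r}$.

The main theorem of Asta (2021) takes the largest $q$ with $2\lambda_q<\lambda_r$. In the limit of exact data, it bounds $|D_{q,r}-\operatorname{dist}_{M;q}|$ by $O(r^{-N})$ for every $N$. Theorem 5 shows that this bound fails with the factor $2$ and holds with any factor above $4$. Consistency for fixed $q$ is unaffected. Part 1 is a direct consequence of Wyman (2022); the new content is part 2.

**Corollary 6.** Let $X_1,X_2,\dots$ be independent and uniform on $M$. Let $L_n$ be matrices as in Section 3.2, built on $X_1,\dots,X_n$, with $\varepsilon_{L_n;k}\to0$ in probability for each $k$. There is a sequence $\bar r_n\to\infty$ with the following property. For all deterministic $q_n,r_n\to\infty$ with $q_n<n$ and $r_n\le\bar r_n$,
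$$\max_{a,b\le n}\big|\hat d_{L_n;q_n;r_n}(X_a,X_b)-\operatorname{dist}_M(X_a,X_b)\big|\to0\quad\text{in probability}$$
if and only if $B_{q_n,r_n}\to0$. If $B_{q_n,r_n}$ has a limit in $[0,\infty]$, then $\hat d_{L_n;q_n;r_n}(X_1,X_2)-\operatorname{dist}_M(X_1,X_2)$ converges in probability to that limit.

## 5. Proofs

Fix $0<\eta<1/2$. Constants may depend on $M$ and $\eta$, except that those in $O(\eta)$ depend only on $d$. The Appendix collects the cited results and defines *low* and *high packets*, which $P_k$ respectively keeps and discards up to negligible errors [Lemma 22].

Let $b\ge0$ be a smooth radial function supported in the open ball of radius $1/2$, and put $K=|\hat b|^2/\int|\hat b|^2$. Then $K\ge0$ is radial and Schwartz, $\int K=1$, $0\le\hat K\le1$, and the spectrum of $K$ lies in the open unit ball. As $b$ tends to the indicator of its ball, $K(0)=(2\pi)^{-d}(\int b)^2/\int b^2$ tends to $1/m_d$. We can therefore fix $b$ and $\delta>0$ with
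$$K(v)\ge\frac1{(1+\eta)m_d}\qquad(|v|\le\delta).\tag{1}$$

Let $0\le\chi\le1$ be a smooth radial cutoff, equal to $1$ near $0$ and supported in $|v|<\rho$. We take $\rho$ below half the injectivity radius, and small enough in terms of $\eta$ and $K$ for the uses of Lemma 22 below.

### 5.1 Derivative bounds

For $T\ge1$ define the Riemannian convolution (cf. Greene and Wu, 1979)
$$A_Tu(z)=\int_{T_zM}\chi(v)T^dK(Tv)\,u(\exp_zv)\,dv.$$
Put $\bar A_T=P_kA_T$, where $k$ is the largest index with $\lambda_k\le T^2$.

**Lemma 7.** For Lipschitz $u$,
$$|\nabla A_Tu|(z)\le\int\chi(v)T^dK(Tv)(1+C|v|^2)\,|\nabla u|(\exp_zv)\,dv.$$
If $u$ is $1$-Lipschitz and vanishes somewhere, then $\|A_Tu-u\|_\infty\le C/T$ and $\bar A_Tu-A_Tu=O(T^{-\infty})$, uniformly in $u$.

*Proof.* Move $z$ at unit speed and transport $v$ in parallel, which preserves the weight. By the Jacobi equation, $\exp_zv$ moves with speed at most $1+C|v|^2$. This gives the first claim. The second follows from $\int K=1$ and the decay of $K$. For the third, fix the second variable of the integral kernel of $A_T$. In normal coordinates at that point, the kernel is a smooth amplitude times $T^dK(Tv)$. Hence $A_Tu$ is a low packet at scale $T$. ∎

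The constraint is used by testing it against non-negative low packets.

**Lemma 8.** Let $f,F$ be smooth with $|\nabla f|^2\le F$ and $P_rF\le1$. For large $r$ and all $z\in M$,
$$|\nabla A_Rf|\le1+CR^{-2},\qquad \int_{|v|\le\delta}F(\exp_z(v/R))\,dv\le(1+2\eta)m_d.$$

*Proof.* We have $\int F=\int P_rF\le\mathrm{vol}_M$. Thus every low packet $h\ge0$ at scale $R$ satisfies
$$\int hF=\int hP_rF+\int(h-P_rh)F\le\int h+O(R^{-\infty}).$$
Take $h(\exp_zv)$ to be $a(v)R^dK(Rv)$ divided by the volume density. The choice $a=\chi(1+C|v|^2)$ gives the first bound, by Lemma 7 and $|\nabla f|\le(1+F)/2$. The choice $a=\chi$ gives the second, by (1). ∎

We compare $f$ with $A_Rf$ through a truncated Green's function. Let $0\le\beta\le1$ be smooth and radial, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge1+\eta$. For $s\ge1$ define
$$\hat\phi_s(\xi)=\frac{\beta(\xi/s)-\hat K(\xi)}{|\xi|^2},\qquad G_s=\int|\nabla\phi_s|^2,\qquad g(s)=(2\pi)^{-d}\int_{1<|\xi|<s}\frac{d\xi}{|\xi|^2}.$$
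The numerator of $\hat\phi_s$ is smooth, radial and zero at the origin, so $\phi_s$ is a radial Schwartz function. Set $g(s)=0$ for $s<1$. Note that $g(s)\to\infty$ as $s\to\infty$, and that
$$g(ts)=t^{d-2}g(s)+g(t)\qquad(s,t\ge1).\tag{2}$$

**Lemma 9.** Uniformly in $s\ge1$,
$$g(s)\le G_s\le\phi_s(0)\le(1+\eta)^{d-2}g(s)+C,\qquad|\nabla\phi_s(v)|\le C_N|v|^{1-d}\langle v\rangle^{-N}.$$

*Proof.* The numerator of $\hat\phi_s$ lies in $[0,1]$. It equals $1-\hat K$ for $|\xi|\le1$, equals $1$ for $1\le|\xi|\le s$, and vanishes for $|\xi|\ge(1+\eta)s$. Plancherel's Theorem and (2) give the first chain.

Differentiating in $s$ gives $\phi_s(v)=\phi_1(v)+\int_1^st^{d-3}\Phi(tv)\,dt$, where $\hat\Phi=-|\xi|^{-2}\xi\cdot\nabla\beta\in C_c^\infty$. The gradient of the integral is at most $C_N\int_1^\infty t^{d-2}\langle tv\rangle^{-N-d}dt\le C_N|v|^{1-d}\langle v\rangle^{-N}$. ∎

**Lemma 10.** In Lemma 8, suppose also that $f\in V_q$ and $\int f=0$. Then
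$$\|f-A_Rf\|_\infty\le(1+O(\eta))R^{-1}\sqrt{m_dg(\kappa)}+C/R.$$

*Proof.* The Poincaré inequality gives $\|f\|_2\le C$. Fix $x$, and let $\tilde f=\chi\cdot(f\circ\exp_x)$ and $s=(1+\eta)\max(\kappa,1)$. By Lemma 22(3), inserting $\beta(\xi/(sR))$ into the Fourier inversion formula for $\tilde f(0)$ costs $O(R^{-\infty})$. Therefore, up to such errors,
$$f(x)-A_Rf(x)=-\int R^d(\Delta\phi_s)(Rv)\tilde f(v)\,dv=R^{-1}\int\nabla\phi_s(v)\cdot(\nabla\tilde f)(v/R)\,dv.$$
The term containing $\nabla\chi$ is $O(R^{-\infty})$ by Lemma 9. Since $\phi_s$ is radial, only radial derivatives of $f\circ\exp_x$ occur in the rest, which is thus at most
$$R^{-1}\int_{|v|\le\rho R}|\nabla\phi_s(v)|\sqrt{F(\exp_x(v/R))}\,dv$$
in absolute value. By Cauchy–Schwarz and Lemma 8, the region $|v|\le\delta$ contributes at most $R^{-1}\sqrt{(1+2\eta)m_dG_s}$.

Lemma 8 at other centers bounds the integral of $F(\exp_x(v/R))$ uniformly over each unit ball's intersection with $|v|\le\rho R$. So the region $|v|\ge\delta$ contributes at most $C/R$, by $\sqrt F\le1+F$ and the decay of $\nabla\phi_s$. Finally, $G_s\le(1+O(\eta))g(\kappa)+C$ by Lemma 9 and (2). ∎

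### 5.2 Spikes

A single spike of energy $m_dR^{-d}$ violates the constraint, since $m_dJ(0)=2^d$. We surround it with further spikes whose projections cancel the excess. Their existence is dual to Siegel's inequality.

**Lemma 11.** There is a finite sum $\nu=\sum_{j\geq0}\nu_j\delta_{v^{(j)}}$, with positive weights and distinct nodes in $\mathbb R^d$, such that $v^{(0)}=0$, $\nu_0\ge(1-\eta)m_d$ and $\|J*\nu\|_\infty<1$.

*Proof.* Let $m=(1-\eta)m_d$. The functions $J*(m\delta_0+\nu')$, with $\nu'\ge0$ finitely supported, form a convex subset of $C_0(\mathbb R^d)$. Suppose that it misses the open unit ball. By Hahn–Banach, there is a signed measure $\mu$ of total variation $1$ such that $h=J*\mu$ satisfies $mh(0)+\int h\,d\nu'\ge1$ for all $\nu'$. Hence $h\ge0$ and $mh(0)\ge1$.

Now $\hat h=1_{|\xi|\le1}\hat\mu$ is bounded, and continuous at $0$. Integrating $h$ against Gaussians increasing to $1$ gives $\int h=\hat\mu(0)\le1$. Theorem 19 yields $m_dh(0)\le1$, a contradiction. ∎

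Let $s=\kappa/(1+\eta)^2$, with $\kappa$ large. For $z\in M$ define a spike and a weight by
$$\sigma_z(\exp_zv)=R^{-1}G_s^{-1/2}\chi(v)\phi_s(Rv),\qquad w_z=\langle R\operatorname{dist}_M(z,\cdot)\rangle^{-3/2}.$$

**Lemma 12.** The following hold uniformly in $z$ as $\min(R,\kappa)\to\infty$.

1. $\sigma_z(z)\ge R^{-1}\sqrt{G_s}$. For each $c>0$, $R|\sigma_z|+|\nabla\sigma_z|\le C_c$ at distance at least $c/R$ from $z$.
2. $P_r|\nabla\sigma_z|^2=J(R\operatorname{dist}_M(z,\cdot))+o(1)w_z+O(1/R)$.
3. If $|E|\le|\nabla\sigma_z|$, then $P_rE=o(1)w_z+O(1/R)$.
4. $\sigma_z-P_q\sigma_z=O(Q^{-\infty})$.

*Proof.* Part 1 follows from Lemma 9, integrating the gradient bound from infinity to bound $\phi_s$. Part 4 holds because $\sigma_z$ is a low packet at scale $Q$.

Write $t=R\operatorname{dist}_M(z,\cdot)$. Since $\sigma_z$ is radial, its gradient has the same length in the Riemannian and Euclidean metrics. Lemma 9 gives $|\nabla\sigma_z|\le C_NG_s^{-1/2}t^{1-d}\langle t\rangle^{-N}$, where $G_s\to\infty$. For each fixed $c>0$, the region $t\ge c$ therefore contributes $o(1)$ to $R^d\int\langle t\rangle^{3/2}|\nabla\sigma_z|^2$. On $t\le c$ the volume density tends to $1$. It follows that
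$$R^d\!\int|\nabla\sigma_z|^2\to1,\qquad R^d\!\int\min(1,t)\langle t\rangle^{3/2}|\nabla\sigma_z|^2\to0,\qquad R^d\!\int\langle t\rangle^{3/2}|\nabla\sigma_z|\to0.\tag{3}$$

The Bessel estimates give $|J(v)|+|\nabla J(v)|\le C\langle v\rangle^{-3/2}$, since $d\ge2$. So for $p,p'\in M$ and $t=t(p')$,
$$|J(R\operatorname{dist}_M(p,p'))|\le C\langle t\rangle^{3/2}w_z(p),$$
$$|J(R\operatorname{dist}_M(p,p'))-J(R\operatorname{dist}_M(p,z))|\le C\min(1,t)\langle t\rangle^{3/2}w_z(p).$$
Parts 2 and 3 follow by integrating the kernel in Theorem 18 and using (3). ∎

Next we slow down the distance function to make room for the spikes. Write $W=w_x+w_y+R^{-1}$.

**Lemma 13.** Given $0<\gamma<1$ and $C_1>0$, there is $C$ with the following property. For all $r\ge C$ and $x,y\in M$, some $u\in V_r$ satisfies
$$|\nabla u|\le1,\qquad\big|P_r|\nabla u|^2\big|\le\max(\gamma,1-C_1W),\qquad u(x)-u(y)\ge\operatorname{dist}_M(x,y)-C/R.$$

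*Proof.* Let $\ell=\operatorname{dist}_M(x,y)$ and $w=w_x+w_y$. Choose $\Lambda$ with $\int_{|v|\le\Lambda/3}K\ge1-\gamma/2$, put $C_2=2C_1\langle\Lambda\rangle^{3/2}$, and define
$$u_0(p)=\int_0^{\operatorname{dist}_M(y,p)}\Big(1-C_2\langle Rt\rangle^{-3/2}-C_2\langle R(t-\ell)\rangle^{-3/2}\Big)_+dt.$$
Then $u_0(x)-u_0(y)\ge\ell-4C_2/R$. The triangle inequality gives $|\nabla u_0|\le(1-C_2w)_+$.

On the ball of radius $\Lambda/R$ about $p$ we have $w\ge\langle\Lambda\rangle^{-3/2}w(p)$. That ball carries weight at least $1-\gamma/2$ in $A_{R/3}$. By Lemma 7,
$$|\nabla\bar A_{R/3}u_0|\le1-(1-\gamma/2)\min(1,2C_1w)+CR^{-2}\le\max(\gamma/2,1-C_1w)+CR^{-2}.$$
Put $u=(1-C_3/R)\bar A_{R/3}u_0$. For a large constant $C_3$,
$$|\nabla u|^2\le|\nabla u|\le\max(\gamma/2,1-C_1w)-2C_1/R.$$
Lemma 21 gives $P_r|\nabla u|^2=|\nabla u|^2+O(R^{-\infty})$, and Lemma 7 gives $\|u-u_0\|_\infty\le C/R$. ∎

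### 5.3 Ripples

For Theorem 5 we perturb an exact smooth maximizer in Connes' formula.

**Lemma 14.** If $y\ne x$ is not in the cut locus of $x$, some smooth $u$ satisfies $|\nabla u|\le1$, $u(x)=0$ and $u(y)=\operatorname{dist}_M(x,y)$.

*Proof.* By continuity of the cut time, the minimizing segment from $x$ to $y$ extends at both ends to a uniquely minimizing segment $I$ from $x'$ to $y'$, of length $\ell'$. Let $a,a'$ be the distances to $x',y'$, and put $u_1=\ell'a/(a+a')$. This function is smooth near the interior of $I$ and equals arclength on $I$. Moreover $|\nabla u_1|\le\ell'/(a+a')$, which is less than $1$ off $I$.

Take $\theta\in C_c^\infty(0,\ell')$ with values in $[0,1]$ and equal to $1$ on $[u_1(x),u_1(y)]$. Then $u_2=\int_{u_1(x)}^{u_1}\theta$ obeys the same gradient bound and is smooth on a neighborhood of $I$. Let $0\le\chi_1\le1$ be a cutoff supported in that neighborhood and equal to $1$ near $I$. Set $u=\chi_1u_2+(1-\chi_1)A_Tu_2$.

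Near the support of $1-\chi_1$ we have $|\nabla u_2|\le1-c$ for some $c>0$. By Lemma 7, $|\nabla u|\le1-c+o(1)$ on that support as $T\to\infty$. Elsewhere $u=u_2$. ∎

For $\alpha>0$ put
$$\psi(t)=(1-\cos\alpha t)(2+\sin\alpha t),\qquad\Psi(t)=\psi'(t)^2-\tfrac12\alpha^2\cos4\alpha t.$$
The highest harmonic of $\psi$ is $-\frac12\sin2\alpha t$, so $\Psi$ is $(\psi')^2$ with its highest harmonic removed. We have $\psi\ge0$, and $\Psi=-\alpha^2/2$ at each zero of $\psi$. By periodicity and compactness, there is $C_0>0$ with
$$\Psi\le C_0\psi-\alpha^2/4.\tag{4}$$
The negativity of this truncated square lets a function climb faster than unit speed.

**Lemma 15.** There are real Schwartz functions $\Theta,Z$ on $\mathbb R^d$ and a function $\mu\asymp\langle t\rangle^{-2}$ on $\mathbb R$, all with compact spectrum, such that $\int_0^\infty\mu<-Z(0)$ and
$$Y(\zeta,t):=2\psi(t)\,\partial_1\Theta(\zeta)+2\partial_1Z(\zeta)+\Psi(t)\,\Theta(\zeta)^2\le\mu(\zeta_1)\qquad(\zeta\in\mathbb R^d,\ t\in\mathbb R).$$

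*Proof.* Choose $0\le\theta\in C_c^\infty(\mathbb R)$ with $\theta(0)>0$ and $2\theta'+C_0\theta^2\le0$ on $[0,\infty)$. On that half-line, a small multiple of $e^{-1/(1-t)}1_{t<1}$ works. Choose $\theta_1\in C_c^\infty(\mathbb R)$ equal to $-\frac{\alpha^2}8\int_t^\infty\theta^2$ for $t\ge0$. Let $a\in C_c^\infty(\mathbb R^{d-1})$ have values in $[0,1]$, with $a(0)=1$.

Write $\zeta=(\zeta_1,\zeta')$, and first take $\Theta=\theta(\zeta_1)a(\zeta')$ and $Z=\theta_1(\zeta_1)a(\zeta')^2$. Then $Z(0)<0$. For $\zeta_1\ge0$, (4) gives
$$Y\le a\psi\,(2\theta'+C_0\theta^2)+a^2(2\theta_1'-\alpha^2\theta^2/4)\le0.$$
Also $Y$ is bounded and vanishes for large $|\zeta|$. So $Y\le\mu_0(\zeta_1)$ for some $0\le\mu_0\in C_c^\infty(\mathbb R)$ with $\int_0^\infty\mu_0<|Z(0)|/2$.

Convolve $\langle t\rangle^{-2}$ with a non-zero, non-negative Schwartz function of compact spectrum. A small multiple $\mu_1$ of the result satisfies $\mu_1\asymp\langle t\rangle^{-2}$ and $\int_0^\infty\mu_1<|Z(0)|/4$.

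Functions of compact spectrum are dense in Schwartz space. Replace $\Theta,Z,\mu_0$ by real approximations of compact spectrum, so close that $Y$ and $\mu_0$ each change by at most $\mu_1(\zeta_1)/2$, and $Z(0)$ by less than $|Z(0)|/8$. Then $\mu=\mu_0+\mu_1$ works. ∎

### 5.4 Discretizations

**Proposition 16.** There is $C=C(M)$ such that, if $q,r\le k<n$ and $Ck^C\varepsilon_{L;k}\le1$, then
$$\max_{a,b}|\hat d_{L;q;r}(x_a,x_b)-D_{q,r}(x_a,x_b)|\le Ck^C\varepsilon_{L;k}.$$

*Proof.* Additive constants affect neither problem. For a unit vector $t\in\mathbb R^q$, let $f=\sum_{i=1}^qt_ie_i$ and $v=\sum_{i=1}^qt_i\hat e_i$. With $c_{ijl}=\int e_ie_je_l$,
$$P_r|\nabla f|^2=\tfrac12\sum_{l\le r}\sum_{i,j}(\lambda_i+\lambda_j-\lambda_l)\,c_{ijl}\,t_it_j\,e_l.$$
The discrete projected square has the same formula, with discrete eigenvalues, eigenvectors and triple products.

For $i\le k$, both $\lambda_i$ and $\|e_i\|_{C^1}$ are bounded by a polynomial in $k$. So the two sets of triple products differ by at most $Ck^C\varepsilon_{L;k}$. The same then holds for the uniform norms $N(t),\hat N(t)$ of the two projected squares, and for the increments $|f(x_a)-f(x_b)|$ and $|v_a-v_b|$. These increments are at most $Ck^C$, and integration gives $N(t)\ge\lambda_1/\mathrm{vol}_M$. By homogeneity, the two distances are the suprema over $t$ of the increments divided by $\sqrt{N(t)}$ and $\sqrt{\hat N(t)}$ respectively. The claim follows. ∎

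### 5.5 Loss

**Lemma 17.** As $r\to\infty$, uniformly in $q$,
$$B_{q,r}=(2+o(1))R^{-1}\sqrt{m_dg(\kappa)}+O(1/R).$$

*Proof.* For $q\le r$, both $B_{q,r}$ and $g(\kappa)$ vanish. Weyl's Law gives $\lambda_i=(1+o(1))R^2(i/r)^{2/d}$ uniformly for $i\ge r$. Since $m_dg(s)=2^dd\int_1^st^{d-3}dt$, for $q>r$ we obtain
$$\tfrac14R^2B_{q,r}^2=(1+o(1))\,2^d\!\int_1^{q/r}t^{-2/d}dt+O(1)=(1+o(1))\,m_d\,g\big((q/r)^{1/d}\big)+O(1).$$
Now use $(q/r)^{1/d}=(1+o(1))\kappa$ and (2). ∎

*Proof of Theorem 3.* It suffices to prove the theorem with $O(\eta)$ in place of $\eta$. Recall that $R\asymp r^{1/d}$ and $Q\asymp q^{1/d}$.

*Upper bound.* Let $(f_1,\dots,f_q)$ be admissible in Definition 1, and put $F=\sum_j|\nabla f_j|^2$. After a rotation and translation of $\mathbb R^q$, the objective is $f_1(x)-f_1(y)$ and $\int f_1=0$. Lemmas 8 and 10 give
$$f_1(x)-f_1(y)\le(1+CR^{-2})\operatorname{dist}_M(x,y)+(2+O(\eta))R^{-1}\sqrt{m_dg(\kappa)}+C/R.$$
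Apply Lemma 17.

*Lower bound for bounded $\kappa$.* Here $B_{q,r}\le C/R$. Let $T=\min(Q,R)/3$, which we may assume large because $D_{q,r}\ge0$. By Lemmas 7 and 21, the function $u=\bar A_T\operatorname{dist}_M(y,\cdot)\in V_q$ satisfies $\|P_r|\nabla u|^2\|_\infty\le1+CT^{-2}$. Also $u(x)-u(y)\ge\operatorname{dist}_M(x,y)-C/T$. Rescaling $u$ proves the bound.

*Lower bound for large $\kappa$.* We may assume that $\kappa$, $R$ and $R\operatorname{dist}_M(x,y)$ all exceed a large constant. Take $\nu$ from Lemma 11 and $\gamma>0$ with $\|J*\nu\|_\infty\le1-4\gamma$. Identify the tangent spaces at $x,y$ isometrically with $\mathbb R^d$, and put
$$x_j=\exp_x(v^{(j)}/R),\qquad H_x=\sum_j\nu_jJ(R\operatorname{dist}_M(x_j,\cdot)).$$
Define $y_j$ and $H_y$ in the same way.

We have $|H_x|\le Cw_x$, and $H_x(\exp_x(v/R))\to J*\nu(v)$ as $R\to\infty$, uniformly in $x$ and in bounded $v$. Hence $|H_x|\le1-3\gamma$ everywhere, and likewise for $H_y$. Since $R\operatorname{dist}_M(x,y)$ is large, at each point one of $|H_x|,|H_y|$ is at most $\gamma$. Thus
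$$|H_x+H_y|\le\min(1-2\gamma,\,CW).\tag{5}$$

For any smooth $u$ with $|\nabla u|\le1$, consider
$$f=u+\sum_j\sqrt{\nu_j}\,(\sigma_{x_j}-\sigma_{y_j}).$$
The centers are $c/R$-separated. By Lemma 12(1), at every point each cross term in $|\nabla f|^2$ has a bounded factor. So the cross terms total at most $C\sum_j(|\nabla\sigma_{x_j}|+|\nabla\sigma_{y_j}|)$ in absolute value. Parts 2 and 3 of Lemma 12 give
$$P_r|\nabla f|^2-P_r|\nabla u|^2=H_x+H_y+o(1)(w_x+w_y)+O(1/R).$$
By (5), this is at most $\min(1-\gamma,C_1W)$ in absolute value, with $C_1$ independent of $u$. Choose $u$ by Lemma 13. Then
$$\big|P_r|\nabla f|^2\big|\le\max(\gamma,1-C_1W)+\min(1-\gamma,C_1W)=1.$$
Moreover Lemma 12(1), Lemma 9 and (2) give
$$f(x)-f(y)\ge\operatorname{dist}_M(x,y)+\frac{2\sqrt{\nu_0G_s}-C}{R}\ge\operatorname{dist}_M(x,y)+\frac{(2-O(\eta))\sqrt{m_dg(\kappa)}-C}{R}.$$

By Lemma 12(4), $f-P_qf=O(Q^{-\infty})$. Since $R\le Q$ and $\|\nabla f\|_1\le C$, replacing $f$ by $P_qf$ also changes $P_r|\nabla f|^2$ by $O(Q^{-\infty})$. Rescale $P_qf$ and apply Lemma 17. ∎

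*Proof of Corollary 4.* For pairs closer than $Cr^{-1/d}$, use $D_{q,r}\ge0$ as the lower bound. Theorem 3, with $\eta$ arbitrary, then gives the equivalence of 1–3 and the limit formula. Since $\sum_{1\le i\le r}\lambda_i^{-1}=o(r)$, condition 3 says that $\sum_{1\le i\le q}\lambda_i^{-1}=o(r)$. By Weyl's Law this is condition 4. ∎

*Proof of Theorem 5.* *Part 1.* Admissible functions in all three problems have total energy at most $\mathrm{vol}_M$. By Lemma 21, applying $P_r$ changes their squared gradients by $O(R^{-\infty})$. Rescaling gives
$$\operatorname{dist}_{M;q}\le(1+O(R^{-\infty}))D_{q,r},\qquad D^+_{q,r}\le(1+O(R^{-\infty}))\operatorname{dist}_{M;q}.$$
The claim follows because $\operatorname{dist}_{M;q}$ is at most the diameter.

*Part 2.* Here $\kappa\ge\kappa_0:=(4-\epsilon)^{-1/2}>1/2$. It suffices to prove
$$D_{q,r}(x,y)\ge\operatorname{dist}_M(x,y)+c/R.\tag{6}$$
Indeed, Theorem 3 supplies the upper bound, and a convex combination of its lower bound with (6) supplies the lower bound.

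Choose $\alpha\in(1/4,1/3)$ with $2\alpha<\kappa_0$. Take $u$ from Lemma 14 and $\Theta,Z,\mu$ from Lemma 15. Necessarily $|\nabla u(x)|=1$. So there are coordinates $v$ centered at $x$ with $v_1=u$ and with the $\nabla v_j(x)$ orthonormal. Let $\chi_0$ be a cutoff in this chart, equal to $1$ near $x$, whose support omits $y$ and satisfies
$$|\nabla u|\ge\tfrac12,\qquad2\alpha|\nabla v_2|<\kappa_0,\qquad3\alpha|\nabla v_2|<1<4\alpha|\nabla v_2|.\tag{7}$$
For a small fixed $\tau>0$, write $\zeta=\tau Rv$ and define
$$f_0=u-\frac\tau R\int_0^{\tau Ru}\mu,\qquad h=\frac\tau R\,\chi_0\,\big(\Theta(\zeta)\psi(Rv_2)+Z(\zeta)\big),\qquad f=f_0+h.$$
Since $\psi(0)=0$,
$$f(y)-f(x)\ge\operatorname{dist}_M(x,y)+\frac\tau R\Big(-Z(0)-\int_0^\infty\mu\Big),\tag{8}$$
and the bracket is positive. It remains to check that $f$ is admissible up to $O(R^{-\infty})$.

Expanding $\psi$ in exponentials writes $h=\sum_{|j|\le2}h_j$. Each $h_j$ is a packet at scale $R$ with phases $j\alpha v_2+\tau\xi\cdot v$, where $\xi$ ranges over a fixed compact set. Similarly $\nabla f_0=(1-\tau^2\mu(\tau Ru))\nabla u$ has phases $\tau tu$ with $t$ bounded. By (7), for small $\tau$ both $h$ and $\Delta_Mf_0$ are low packets at scale $\kappa_0R\le Q$. Applying Lemma 22, and inverting $\Delta_M$ on $V_q^\perp$, gives $f-P_qf=O(R^{-\infty})$.

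Now expand $|\nabla f|^2$ bilinearly. Each term is a packet at scale $R$ whose phase gradients have length $j\alpha|\nabla v_2|+O(\tau)$, for some $0\le j\le4$. Only $\nabla h_2\cdot\nabla h_2$ and its conjugate have $j=4$. By (7), these two are high and all others are low. Hence
$$P_r|\nabla f|^2=|\nabla f|^2-2\operatorname{Re}(\nabla h_2\cdot\nabla h_2)+O(R^{-\infty}).$$
Off the support of $\chi_0$ this equals $|\nabla f_0|^2+O(R^{-\infty})$, and $|\nabla f_0|\le1$.

On the support, take $R\ge\tau^{-3}$, so that $\nabla v_i\cdot\nabla v_j=\delta_{ij}+O(\tau^2|\zeta|)$. Since $\Theta$ and $Z$ decay rapidly, the cutoff contributes only $O(R^{-\infty})$, and
$$\nabla h=\tau\Theta\psi'\,\nabla v_2+\tau^2\sum_j(\psi\,\partial_jΘ+\partial_jZ)\nabla v_j+O(R^{-\infty}).$$
The leading terms of $2\nabla f_0\cdot\nabla h$, of $|\nabla h|^2$ and of the discarded part are respectively
$$2\tau^2(\psi\,\partial_1\Theta+\partial_1Z),\qquad\tau^2\Theta^2(\psi')^2,\qquad\tfrac12\tau^2\alpha^2\Theta^2\cos(4\alpha Rv_2).$$
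Therefore
$$P_r|\nabla f|^2=(1-\tau^2\mu(\zeta_1))^2|\nabla u|^2+\tau^2Y(\zeta,Rv_2)+O(\tau^3\langle\zeta\rangle^{-2})+O(R^{-\infty}),$$
where the constant in the first error is independent of $\tau$.

For small $\tau$, the first term lies between $1/8$ and $1-\frac32\tau^2\mu(\zeta_1)$. The function $Y$ is bounded, $Y\le\mu(\zeta_1)$, and $\langle\zeta\rangle^{-2}\le C\mu(\zeta_1)$. So for small fixed $\tau$, the values of $P_r|\nabla f|^2$ lie within $O(R^{-\infty})$ of $[0,1]$ throughout $M$. Rescaling $P_qf$ and using (8) proves (6). ∎

Because these values lie essentially in $[0,1]$, the bound (6) also holds if the constant eigenfunction is omitted from $P_r$.

*Proof of Corollary 6.* With $C$ as in Proposition 16, choose $k_n<n$ tending to infinity so slowly that $k_n^C\varepsilon_{L_n;k_n}\to0$ in probability. Since $\sum_{i\ge1}\lambda_i^{-1}=\infty$, we can choose $\bar r_n\le k_n$ tending to infinity with $B_{k_n,\bar r_n}\to\infty$. Then $B_{k_n,r_n}\to\infty$ whenever $r_n\le\bar r_n$.

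Along indices with $q_n\le k_n$, the assertions follow from Proposition 16 and Theorem 3, since $X_1\ne X_2$ almost surely. Along the remaining indices, $B_{q_n,r_n}\to\infty$. There monotonicity in $q$ gives $\hat d_{L_n;q_n;r_n}(X_1,X_2)\ge\hat d_{L_n;k_n;r_n}(X_1,X_2)$, which tends to infinity in probability by the first case. ∎

## Appendix A. Harmonics

**Weyl's Law.** As $k\to\infty$, $\;k\sim(2\pi)^{-d}\omega_d\,\mathrm{vol}_M\,\lambda_k^{d/2}$.

By elliptic regularity, each $C^l$ norm of $e_k$ is bounded by a polynomial in $\lambda_k$.

**Theorem 18** (Hörmander, 1968). Uniformly in $x,y\in M$,
$$\sum_{i\le r}e_i(x)e_i(y)=R^dJ(R\operatorname{dist}_M(x,y))+O(R^{d-1}).$$

This is Theorem 4.4 there. For the geodesic form of the leading term, see Canzani and Hanin (2015, Proposition 6), which treats a smoothed projector. Removing the smoothing, or splitting an eigenspace, costs $O(R^{d-1})$ by Cauchy–Schwarz and Hörmander's bound $\sum_{T\le\sqrt{\lambda_i}\le T+1}e_i(x)^2\le C\langle T\rangle^{d-1}$.

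**Theorem 19** (Siegel, 1935; also Gorbachev, 2001, and Kolountzakis and Révész, 2003). If $h\ge0$ is continuous and integrable on $\mathbb R^d$, with spectrum in the closed unit ball, then $m_dh(0)\le\int h$.

**Theorem 20** (Wyman, 2022, Corollary 1.4). For $\epsilon,N>0$ and all $\lambda_i,\lambda_j\le T^2$,
$$\sum_{\sqrt{\lambda_k}\ge(2+\epsilon)T}\Big|\int e_ie_je_k\Big|^2\le C_{\epsilon,N}T^{-N}.$$

**Lemma 21.** If $\lambda_r\ge(4+\epsilon)\lambda_q$ and $f\in V_q$, then $\|(1-P_r)|\nabla f|^2\|_\infty\le C_{\epsilon,N}R^{-N}\int|\nabla f|^2$.

*Proof.* Apply Theorem 20 with $T=R/\sqrt{4+\epsilon}$. For $i,j\le q$, the function $(1-P_r)(e_ie_j)$ has $L^2$ norm $O(R^{-\infty})$. Each of its Sobolev norms is polynomially bounded in $R$, so by interpolation each is $O(R^{-\infty})$. Now use $2\nabla e_i\cdot\nabla e_j=(\Delta_M+\lambda_i+\lambda_j)(e_ie_j)$ and sum over $1\le i,j\le q$. ∎

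A *packet at scale $T\geq1$* is a family of functions
$$u=\int a_\omega e^{\mathrm iT\varphi_\omega}\,d\pi(\omega),$$
where the amplitudes $a_\omega$ and real phases $\varphi_\omega$ stay in a fixed bounded subset of $C^\infty(M)$, and the complex measure $\pi$ has total variation at most $CT^C$. It is *low* if $|\nabla\varphi_\omega|\le1-c$ on the support of $a_\omega$, and *high* if $|\nabla\varphi_\omega|\ge1+c$ there, for a fixed $c>0$.

For example, let $\phi$ have spectrum in $|\xi|\le1-c$ and $\|\hat\phi\|_1\le CT^C$. By Fourier inversion, $\chi(v)\phi(Tv)$ in normal coordinates is a low packet once $\rho$ is small in terms of $c$. So is its product with any amplitude bounded in $C^\infty$. The next lemma is the standard semiclassical localization of eigenfunctions.

**Lemma 22.**

1. If $u$ is low at scale $T\le\sqrt{\lambda_{k+1}}$, then $u-P_ku=O(T^{-\infty})$.
2. If $u$ is high at scale $T\ge\sqrt{\lambda_k}$, then $P_ku=O(T^{-\infty})$.
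3. Let $\rho$ be small in terms of $\eta$. If $f\in V_k$ and $T\ge\sqrt{\lambda_k}$, the Fourier transform of $\chi\cdot(f\circ\exp_z)$ has $L^1$ norm $O(T^{-\infty})\|f\|_2$ on $|\xi|\ge(1+\eta)T$, uniformly in $z$.

*Proof.* Let $a$ and real $\varphi$ be bounded in $C^\infty$, and let $t\ge1$. Suppose that $\big|\lambda_i-t^2|\nabla\varphi|^2\big|\ge c(\lambda_i+t^2)$ on the support of $a$. For $a_0=a/(\lambda_i-t^2|\nabla\varphi|^2)$,
$$(\Delta_M+\lambda_i)(a_0e^{\mathrm it\varphi})=(a+a_1)e^{\mathrm it\varphi},\qquad a_1=2\mathrm it\nabla\varphi\cdot\nabla a_0+\mathrm ita_0\Delta_M\varphi+\Delta_Ma_0.$$
The left side of the first identity is orthogonal to $e_i$, and $\|a_1\|_{C^l}\le C_l(\lambda_i+t^2)^{-1/2}\|a\|_{C^{l+2}}$. Iterating gives
$$\Big|\int ae^{\mathrm it\varphi}e_i\Big|\le C_N(\lambda_i+t^2)^{-N}.$$
For parts 1 and 2, take $t=T$ and sum the eigenfunction expansion over $i>k$ and $i\le k$ respectively. For part 3, take $t=|\xi|$ and $\varphi=-v\cdot\xi/|\xi|$, with $\rho$ so small that $|\nabla\varphi|\ge(1+\eta)^{-1/2}$ on the support of $\chi$. Then sum over $i\le k$ and integrate in $\xi$. ∎
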